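# The Price of Not Knowing Connections: Near-Optimal Error for Private Egocentric Betweenness with a Fixed Number of Parties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roohi, Rubinstein and Teague proposed a protocol by which mutually distrusting providers estimate a node's egocentric betweenness centrality (EBC) under edge differential privacy. We determine the best worst-case additive error for this task, up to polylogarithmic factors, for a fixed number of providers and a fixed budget $\epsilon\le1$. Privacy is information-theoretic, each edge is hidden from the providers that own neither endpoint, and no provider owns more than two thirds of the nodes. If the graph without the ego has $n$ nodes and maximum degree $\Delta$, the optimal error is
$$\tilde\Theta\big(n+\Delta^2+\min\{n^{1/2}\Delta^{3/2},\,n\Delta^{1/2}\}\big),$$
against $\Theta(n+\Delta^2)$ for a trusted curator. If the ego's neighbours are public and degrees are unrestricted, it is $\tilde\Theta(n^{3/2})$ against $O(n)$. The lower bounds hold already for two providers and allow any number of rounds.

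## 1 Introduction

We study how accurately competing network providers can privately estimate *egocentric betweenness centrality* (EBC) [3], a score that is high when a node, the ego, is one of few links between its contacts. Each provider sees only the edges that touch its own customers.

Roohi, Rubinstein and Teague proposed protocols for two providers [2] and then for many [1]. Their experiments show little loss of accuracy as providers are added. Their utility theorem, however, covers only the first stage of the protocol, and only error thresholds above the largest possible EBC for the ego's degree. This leaves open how accurate a protocol can be, and whether distrust costs anything beyond privacy itself.

Let $n$ and $\Delta$ be the number of nodes and a bound on the degrees once the ego is removed. Throughout, write
$$m=\min\{n,\Delta^2\},\qquad \Lambda=\sqrt{nm\Delta}=\min\{n^{1/2}\Delta^{3/2},\,n\Delta^{1/2}\}.$$
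For fixed $\epsilon\le 1$, in the model of Section 4, our contributions are:

1. A lower bound of $\tilde\Omega(\Lambda)$ on the error of every interactive protocol, when $\Delta\ge32\log_2n$ and no party owns more than two thirds of the nodes. It holds even if the ego network is public, and under approximate privacy with $\delta\le\epsilon^2/\Delta^2$.
2. A purely private three-round protocol with error $\tilde O(n+\Delta^2+\Lambda)$ for any fixed number of parties. This is optimal up to polylogarithmic factors for the same partitions.
3. An inequality that bounds what any two-party transcript reveals about an inner product whose entries are only four-wise independent within each record. It is the main tool for the lower bound.

For $\Delta=n^\gamma$, distrust therefore costs a polynomial factor exactly when $1/3<\gamma<2/3$. The factor peaks at $n^{1/4}$ when $\Delta=\sqrt n$. All of this polynomial loss occurs between one party and two, which gives a worst-case counterpart to the experiments of [1].

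## 2 Related Work

The closest works are [1,2]. We know of no earlier lower bound that separates their setting from a trusted curator for EBC. The quadratic sensitivity of EBC is known from the central model [4].

McGregor et al. [5] proved that two-party private inner products of length $N$ need error $\tilde\Omega(\sqrt N)$; see also [6]. Their inputs are independent, and the bound matches the natural fluctuation of the answer. On our graphs that fluctuation is only $\sqrt{nm}$. We gain a further factor $\sqrt\Delta$ by using correlated inputs.

Interactive lower bounds for subgraph counts are due to Eden et al. [7] and Chen and Peng [8]. They assume one party per node and do not transfer to two parties, where, for example, every triangle is visible to one of the parties.

The nearest technical results concern Gap-Hamming [9], correlation estimation [10] and the first Fourier level of protocols [11]. They bound communication or Shannon information for strings of independent coordinates. In our setting two edges determine about $\Delta$ coordinates, so $O(\log\Delta)$ bits can reveal them all. We measure information by $\chi^2$ instead, as is familiar from locally constrained inference [12].

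We borrow several devices. The lower bound uses a sequential coupling in the spirit of Talagrand [13], an adaptation of the restriction argument behind coin theorems [14], and the BCH sample space [15]. The protocol uses colour sampling [16], signed hashing [17], and the cancellation of first-order noise found in [8], which also combines hashing with signs.

## 3 Preliminaries

### 3.1 Egocentric Betweenness Centrality

Let $(V,E)$ be a simple undirected graph with ego $a$. Let $H$ be the graph induced on the ordered set $V^-=V\setminus\{a\}$, and $n=|V^-|$. Let $b_v$ indicate membership of the *ego network* $N_a$, the set of neighbours of $a$.

**Definition 1 ([3]).** If $c_{ij}$ counts the common neighbours of $i$ and $j$ in $N_a$, then
$$\mathrm{EBC}(a)=\sum_{i<j\text{ in }V^-,\ \{i,j\}\notin E}\frac{b_ib_j}{1+c_{ij}}.$$

For $1\le\Delta\le n$, let $\mathcal G_\Delta$ be the class of graphs in which $H$ has maximum degree at most $\Delta$. The degree of $a$ is unrestricted.

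### 3.2 Differential Privacy on Graphs

Two laws $P,Q$ are *$(\epsilon,\delta)$-close* if $P(\mathcal T)\le e^\epsilon Q(\mathcal T)+\delta$ and $Q(\mathcal T)\le e^\epsilon P(\mathcal T)+\delta$ for every event $\mathcal T$. Edge differential privacy requires this of the releases on any two graphs that differ in one edge. We use the Laplace mechanism, randomised response, composition and group privacy [18], and three standard facts.

- **Tails.** A binomial variable with mean at most $t/6$ is at least $t$ with probability at most $2^{-t}$.
- **Extension.** A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. See [19] for its use in graph privacy.
- **Rectangles.** Independent inputs to a two-party protocol remain independent given the transcript, which includes the public coins.

## 4 Problem Statement

The nodes are publicly partitioned among $k\ge2$ parties $A=\{\alpha_1,\dots,\alpha_k\}$, and $\alpha_1$ owns $a$. A party knows the edges incident to its nodes. Parties have private channels, public coins, independent private coins and unlimited computing power. The partition is *balanced* if no party owns more than $2n/3$ nodes of $V^-$.

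**Problem 1 (Private Multi-Party EBC).** The parties, knowing $\Delta$, must publish an estimate of $\mathrm{EBC}(a)$.

- The protocol is *$(\epsilon,\delta)$-private* if the following holds for any two graphs that differ in one edge $e$. The output, together with the joint view of all parties owning no endpoint of $e$, has $(\epsilon,\delta)$-close laws on the two graphs. We write *$\epsilon$-private* when $\delta=0$.
- The protocol has *error at most* $\mathrm{err}$ if, on each graph in $\mathcal G_\Delta$, its output is within $\mathrm{err}$ of $\mathrm{EBC}(a)$ with probability at least $2/3$.

In the *public-ego variant*, everyone knows $N_a$ and only the edges of $H$ are protected.

**Remark 1.** An edge need not be hidden from a party that already knows it. Our protocol uses this freedom once: messages sent privately to $\alpha_1$ do not mask edges at $a$. The model of [1] can also be read as requiring every message to mask all of the sender's edges. Our lower bounds hold under that stricter reading too, as does our upper bound for the public-ego variant.

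Our baseline is a *curator* who sees the whole graph and protects only the output. All proofs are in the Appendix.

**Proposition 1.** For fixed $\epsilon\in(0,1]$, the least error of an $\epsilon$-private curator is $\Theta(n+\Delta^2)$. In the public-ego variant it is $O(\Delta)$.

## 5 Multi-Party Private EBC

The protocol of [1] adds noise to path counts and then takes reciprocals. We keep its three stages but use the identity $1/(1+c)=\int_0^1t^c\,dt$. A path count is a sum over parties, so $t^c$ is a product over parties, and independent noise does not bias a product.

### 5.1 Parameters and Public Coins

Set
$$\rho=\lceil m/\Delta\rceil,\quad L=\lceil6\log_2n\rceil,\quad q=\frac1{1+e^{\epsilon/2}},\quad \lambda=\frac1{1-2q},$$
$$\beta=2^k\lambda(4L+1)/\epsilon,\quad B=\lambda L+4\beta\ln n,\quad K=n+2^{k+1}B^k(n+\lambda^2L^2\Delta^2).$$
The public coins provide the following independent objects:

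- a uniform colour $\kappa(v)\in[\Delta]$ and a uniform bucket $\eta(v)\in[\rho]$ for each $v\in V^-$;
- a uniform $t_{ij}=t_{ji}\in[0,1]$ for each pair of nodes;
- for each nonempty $S\subseteq A$ and ordered pair $(i,j)$, signs $(\sigma_{ij}^{S,\alpha})_{\alpha\in S}$, uniform subject to having product $1$.

### 5.2 The Protocol

**Protocol 1.**

**i. [EgoNetwork]** Party $\alpha_1$ flips each $b_v$ independently with probability $q$ and broadcasts the results $b'_v$. Everyone sets $\tilde b_v=\lambda(b'_v-q)$, so that $\mathbb E\tilde b_v=b_v$ and $|\tilde b_v|\le\lambda$.

**ii. [PathSketch]** The *list* of a node consists of its first $L$ neighbours in $H$ of each colour. For distinct $i,j$ of equal colour, party $\alpha$ counts its nodes $h\in N_a$ whose list contains both $i$ and $j$. Call this count $c^\alpha_{ij}$. The party sets
$$u^\alpha_{ij}=\begin{cases}1&\text{if $\alpha$ owns $\min\{i,j\}$ and $\{i,j\}\in E$,}\\ 1-t_{ij}^{\,c^\alpha_{ij}}&\text{otherwise.}\end{cases}$$
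Let $w_j^{S,\alpha}=\tilde b_j$ if $\alpha$ is the first member of $S$, and $1$ otherwise. For every $S\ni\alpha$, $i\in V^-$ and $r\in[\rho]$, party $\alpha$ sends to $\alpha_1$ the sketch
$$Y^{S,\alpha}_{i,r}=\sum_{j\ne i:\ \kappa(j)=\kappa(i),\ \eta(j)=r}\sigma^{S,\alpha}_{ij}\,w^{S,\alpha}_j\,u^\alpha_{ij}\;+\;\mathrm{Lap}(\beta).$$
Party $\alpha_1$ computes its own sketches in the same way.

**iii. [MultiplyAndSum]** Party $\alpha_1$ clips every sketch to $[-B,B]$, computes
$$Z=\binom{|N_a|}2+\Delta\sum_{S\neq\emptyset}(-1)^{|S|}\sum_{i,r}\Big(b_i-\frac{\tilde b_i}2\Big)\prod_{\alpha\in S}Y^{S,\alpha}_{i,r},$$
and publishes $Z+\mathrm{Lap}(2K/\epsilon)$.

In the public-ego variant, take $\tilde b=b$ and omit the final noise.

**Theorem 1.** Fix $k$ and $\epsilon\in(0,1]$. For every partition, Protocol 1 is $\epsilon$-private and has error $\tilde O(n+\Delta^2+\Lambda)$. In the public-ego variant its error is $\tilde O(\Lambda)$, and all messages may be broadcast. The hidden power of $\log n$ depends on $k$.

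*Communication complexity.* Apart from public coins, the parties send $O(k2^kn\rho)$ numbers. Since $\rho\le\lceil\sqrt n\rceil$, this is $O(n^{3/2})$ for fixed $k$, compared with $O(n^2)$ in [1].

## 6 Utility Lower Bound

We build graphs whose EBC contains an inner product of $\Theta(nm)$ signs, where one pair of private edges controls $\Theta(\Delta)$ signs. We then plant a correlation between the two sign vectors and show that no private protocol detects it.

Throughout this section $n$ is large and
$$32\log_2n\le\Delta\le n,\qquad n^{-1/4}\le\epsilon\le1,\qquad \delta\le\epsilon^2/\Delta^2.\tag{1}$$
All implied constants are absolute.

A balanced partition splits into two coalitions, Alice and Bob, each owning at least $n/3$ nodes of $V^-$. To form Alice, take one party of that size if there is one, and otherwise add parties until their total first reaches $n/3$. We join every node to $a$.

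### 6.1 The Hard Networks

Let $D$ be the largest power of two not exceeding $\Delta/16$, so $D\ge\log_2n$. Put
$$\Gamma=\lfloor n/(15D)\rfloor,\quad T=\min\{\Gamma,D\},\quad R=\Gamma TD,\quad N=RD=\Theta(nm).$$
Let $\mathbb F$ be the field with $D$ elements and $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ its trace. A *pointer* is a pair $w=(u,\sigma)\in\mathbb F\times\mathbb F_2$. It defines two sign vectors indexed by $t\in\mathbb F$:
$$z^{(1)}_w(t)=(-1)^{\sigma+\mathrm{Tr}(ut)},\qquad z^{(2)}_w(t)=(-1)^{\sigma+\mathrm{Tr}(ut^3)}.$$
Let $\mathcal X$ be the set of ordered pairs of pointers, so $|\mathcal X|=4D^2$. For $\omega=(w,w')$, let $z_\omega$ be the coordinatewise product $z^{(1)}_wz^{(2)}_{w'}$.

Call a random sign vector *four-wise uniform* if every product of one to four distinct coordinates has mean zero.

**Lemma 1 ([15]).** For uniform $\omega\in\mathcal X$, the vector $z_\omega$ is four-wise uniform.

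**Fixed edges.** Each side has $\Gamma$ *groups* of $D$ *leaves*, and the leaves of a group are labelled by $\mathbb F$. Each group has $4D$ *hubs* $(\ell,w)$, one for each type $\ell\in\{1,2\}$ and pointer $w$. A group's hubs are owned by the *other* side. Hub $(\ell,w)$ is joined to the leaves $t$ of its group with $z^{(\ell)}_w(t)=-1$. These are the only edges of $H$ between the sides. Each side uses $5D\Gamma\le n/3$ nodes, and unused nodes are isolated in $H$.

**Private edges.** Fix a $T$-regular bipartite graph of *links* between Alice's groups and Bob's groups. A *row* consists of one of Alice's leaves and one of Bob's groups linked to that leaf's group. Row $i$ holds a value $x_i=(x_i^{(1)},x_i^{(2)})\in\mathcal X$. Its leaf is joined to the hubs $(1,x_i^{(1)})$ and $(2,x_i^{(2)})$ of that group of Bob's. Both edges are internal to Alice. Bob's *columns* $j$ and their values $y_j\in\mathcal X$ are defined symmetrically. There are $R$ rows and $R$ columns.

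**Cells.** A *cell* is a pair of leaves, one from each side, in linked groups. There are $N$ cells, each in one row and one column. Every row and column has $D$ cells, and a row and a column share at most one cell.

Let cell $e$ lie in row $i$ and column $j$, with Bob's leaf labelled $t$ and Alice's labelled $t'$. Define
$$f_e^{(\ell)}=z^{(\ell)}_{x_i^{(\ell)}}(t),\qquad g_e^{(\ell)}=z^{(\ell)}_{y_j^{(\ell)}}(t'),\qquad f_e=f^{(1)}_ef^{(2)}_e,\qquad g_e=g^{(1)}_eg^{(2)}_e.$$
The two leaves of $e$ have one common neighbour in $H$ for each $-1$ among $f_e^{(1)},f_e^{(2)},g_e^{(1)},g_e^{(2)}$, and no others.

### 6.2 Correlated Inputs

Write $f[i]$ and $g[i]$ for the restrictions of $f$ and $g$ to row $i$. Thus $f[i]=z_{x_i}$. Let $\tau=4\sqrt{D\ln n}$, and let $\varphi_i$ be $\langle f[i],g[i]\rangle$ clipped to $[-\tau,\tau]$.

For $0\le\theta\le1/(4\tau)$, let $\mu_\theta$ be the law of $(x,y)$ with density
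$$\prod_i(1+\theta\varphi_i)$$
relative to the uniform law. Flipping the bit $\sigma$ in either pointer of $x_i$ negates $\varphi_i$, so each factor has mean one over $x_i$. Hence $\mu_\theta$ is a probability law under which $y$ is uniform and the rows are independent given $y$.

Apart from terms that each side can release alone, the EBC measures $\theta$.

**Lemma 2.** There are functions $U(x)$ and $U'(y)$, each changing by $O(D)$ when one row or column changes, with the following property. For every $0\le\theta\le1/(4\tau)$, with probability at least $0.98$ under $\mu_\theta$, the graph lies in $\mathcal G_\Delta$ and
$$\big|\mathrm{EBC}(a)-U(x)-U'(y)-\theta N/80\big|=O(\sqrt N).$$

### 6.3 What a Transcript Reveals

Let $v$ be uniform on a finite set $\mathcal X$, and let $p$ be its posterior given an observation $W$. The $\chi^2$-information is
$$J(v;W)=|\mathcal X|\,\mathbb E\|p\|_2^2-1.$$
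By Jensen's inequality, it cannot decrease when more is observed. The next lemma is the core of the argument, and it does not depend on the graph construction.

**Lemma 3.** Let $x=(x_i)$ and $y=(y_j)$ consist of independent uniform elements of a finite set. Let $f,g\in\{\pm1\}^N$. Suppose the coordinates of $f$ are partitioned into four-wise uniform blocks, the $i$th being a function of $x_i$. Suppose the same of $g$ and $y$, with a possibly different partition. If $x$ and $y$ are independent given $\Pi$, then
$$\mathbb E\Big[\big(\mathbb E[\langle f,g\rangle\mid\Pi]\big)^2\Big]\le8\sum_iJ(x_i;x_{<i},\Pi)+8\sum_jJ(y_j;y_{<j},\Pi).$$

The right side has one term per block, whatever the block's length. This is the source of the factor $\sqrt\Delta$. Privacy bounds each term through the following estimate.

**Lemma 4.** Let $v$ have law $r$ on a finite set. Suppose the laws of $\Pi$ given the different values of $v$ are pairwise $(\epsilon',\delta')$-close. Then the posterior $p$ of $v$ given $\Pi$ satisfies
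$$\mathbb E\|p\|_2^2\le\big(1+2(e^{\epsilon'}-1)^2\big)\|r\|_2^2+4\delta'.$$

Lemma 3 needs independent inputs, so by itself it applies only at $\theta=0$. To reach positive $\theta$, we move all the correlation into a random half of the rows and let Bob generate those rows as an extra message. That message reveals little about any one column, and the remaining rows are independent of $y$.

**Lemma 5.** Let $\Pi$ be the transcript of a two-party protocol on $(x,y)$. Suppose its laws are $(5\epsilon,32\delta)$-close whenever one row or one column changes. For $0\le\theta\le1/(4\tau)$, the total variation distance between its laws under $\mu_\theta$ and $\mu_0$ is
$$O\big(\theta\epsilon\sqrt R+\theta^2\sqrt N+\theta\big).$$

### 6.4 Putting It All Together

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds for all large $n$ under (1). For any balanced partition among any number of parties, every $(\epsilon,\delta)$-private protocol has error at least
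$$c\,\min\Big\{\frac\Lambda\epsilon,\ (nm)^{3/4},\ \frac{nm}{\sqrt{\Delta\ln n}}\Big\}.$$
This holds for any number of rounds, even if it is public that $N_a=V^-$.

**Remark 2.** Since $nm\ge\Delta^2$, the bound is always $\Omega(\Lambda/\sqrt{\log n})$. If $\Delta\le n^{2/3}$, then $nm/\Delta^2\ge n^{2/3}$, and the bound is $\Omega(\Lambda/\epsilon)$ for all $n^{-1/6}\le\epsilon\le1$.

## 7 Results

**Theorem 3.** Fix $k\ge2$ and $\epsilon\in(0,1]$, and let the partition be balanced. For large $n$ and every $1\le\Delta\le n$, the least error of an $\epsilon$-private protocol is
$$\Omega(n+\Delta^2+\Lambda)\quad\text{and}\quad\tilde O(n+\Delta^2+\Lambda).$$
In the public-ego variant with $\Delta\ge32\log_2n$, it is $\tilde\Theta(\Lambda)$ in the worst case over $N_a$.

With a private ego network there are four regimes. The table omits polylogarithmic factors.

| Degree bound | Curator | $k\ge2$ parties | Ratio |
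|---|---|---|---|
| $\Delta\le n^{1/3}$ | $n$ | $n$ | $1$ |
| $n^{1/3}\le\Delta\le n^{1/2}$ | $n$ | $n^{1/2}\Delta^{3/2}$ | $\Delta^{3/2}/n^{1/2}$ |
| $n^{1/2}\le\Delta\le n^{2/3}$ | $\Delta^2$ | $n\Delta^{1/2}$ | $n/\Delta^{3/2}$ |
| $\Delta\ge n^{2/3}$ | $\Delta^2$ | $\Delta^2$ | $1$ |

**Remark 3.** In [1], the release of the ego network is identified as the main source of error. Improving that stage cannot close the worst-case gap to a curator. With the ego network given for free and degrees unrestricted, two parties still need error $\Omega(n^{3/2}/\sqrt{\log n})$, while a curator achieves $O(n)$.

## 8 Conclusion and Future Work

For a fixed budget and a balanced partition among a fixed number of providers, we have found the optimal error of private EBC at every degree bound, up to polylogarithmic factors. The results are asymptotic and worst-case, and we have not tuned or tested Protocol 1.

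It remains to remove the logarithms and to find the joint dependence on $k$ and $\epsilon$. We also do not know whether the upper bound for a private ego network survives when every message must be broadcast.

# Appendix

## A Proof of Proposition 1

Within $\mathcal G_\Delta$, toggling an edge of $H$ changes at most $2\Delta+1$ terms of the EBC. Toggling an edge at $a$ changes at most $n+\Delta^2$ terms. Each term lies in $[0,1]$.

Any two graphs in $\mathcal G_\Delta$ are joined by a shortest sequence of edits inside $\mathcal G_\Delta$, obtained by doing deletions first. So EBC is $O(n+\Delta^2)$-Lipschitz on the class, and $O(\Delta)$-Lipschitz when $N_a$ is fixed. Extending it to all graphs and adding Laplace noise gives the upper bounds.

For the lower bound, suppose a graph and two of its neighbours lie in $\mathcal G_\Delta$ and have EBC values pairwise more than $2\,\mathrm{err}$ apart. On the first graph, three disjoint events then have total probability at least $\frac23(1+2e^{-\epsilon})>1$, which is impossible.

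Stars at $a$ with $n-2$, $n-1$ and $n$ leaves give $\mathrm{err}=\Omega(n)$. For $\Delta\ge3$, join $d=\min\{\Delta,n-2\}$ nodes to $a$ and to two further nodes $h_1,h_2$. Adding $\{a,h_1\}$ and then $\{a,h_2\}$ gives the values
$$\binom d2,\qquad \frac12\binom d2,\qquad \frac13\binom d2+\frac1{d+1}.$$
Hence $\mathrm{err}=\Omega(\Delta^2)$. ∎

## B Proof of Theorem 1

**Privacy of an edge $\{h,v\}$ of $H$.** Fix the public coins and $\tilde b$, which do not depend on this edge. The list of $h$ changes by at most one insertion and one deletion, both in the colour of $v$. This affects at most $2L$ unordered pairs. The same holds for the list of $v$.

Including the pair $\{h,v\}$ itself, at most $4L+1$ values $u^\alpha_{ij}$ with $i<j$ change, each by at most one. Each value enters $2^k$ sketches with weight at most $\lambda$ in absolute value. The sketches together therefore have $\ell_1$-sensitivity at most $\epsilon\beta$ and are $\epsilon$-private. The output is a post-processing of the sketches, $b$ and $\tilde b$.

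**Privacy of an edge $\{a,v\}$.** Parties owning neither endpoint receive only $b'$ and the output. The first is $\epsilon/2$-private. Fix $b'$, the public coins and the noise of Step ii. Toggling $b_v$ affects $Z$ in three ways.

- The binomial coefficient changes by at most $n$.
- The weight $b_v-\tilde b_v/2$ changes by one. This moves $Z$ by at most $\Delta2^k\rho B^k\le2^{k+1}B^kn$.
- At most $\Delta L^2$ values $u^\alpha_{ij}$ of the owner of $v$ change. Its sketches move by at most $2^k\lambda\Delta L^2$ in $\ell_1$, and $Z$ moves by at most $2\lambda\Delta B^{k-1}$ times this amount.

The total is at most $K$, so the output costs a further $\epsilon/2$.

**Accuracy.** Take a graph in $\mathcal G_\Delta$. Each node has at most $m$ other nodes within distance two in $H$. By the binomial tail bound, the following hold with probability $1-o(1)$:

- (a) No list omits a neighbour.
- (b) For all $i$ and $r$, at most $L$ nodes $j\ne i$ within distance two of $i$ have $\kappa(j)=\kappa(i)$ and $\eta(j)=r$.

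Indeed, there are at most $2n^2$ relevant counts, each binomial with mean at most one. Under (b), each noiseless sketch has magnitude at most $\lambda L$. So with probability $1-o(1)$ no sketch is clipped, and it suffices to analyse the unclipped estimator.

Define $\bar u^\alpha_{ij}$ like $u^\alpha_{ij}$, but for all pairs and with full neighbourhoods. Put $M_{ij}=\prod_\alpha(1-\bar u^\alpha_{ij})-1$. Then $|M_{ij}|\le1$, and $M_{ij}=0$ outside a fixed set of at most $nm$ pairs. Averaging over $t_{ij}$ gives
$$\mathrm{EBC}(a)=\binom{|N_a|}2+Q_0,\qquad Q_0=\sum_{i<j}b_ib_j\,\mathbb EM_{ij}.$$
Let
$$\psi_{ij}=b_i\tilde b_j+\tilde b_ib_j-\tilde b_i\tilde b_j=b_ib_j-(\tilde b_i-b_i)(\tilde b_j-b_j),$$
and define
$$Q_1=\sum_{i<j}\psi_{ij}\,\mathbb EM_{ij},\qquad Q_2=\Delta\sum_{i<j}\psi_{ij}\,\mathbf 1[\kappa(i)=\kappa(j)]\,M_{ij}.$$
The terms of $Q_1-Q_0$ are orthogonal, so $\mathbb E(Q_1-Q_0)^2=O(nm)$. Given $\tilde b$, the terms of $Q_2$ are pairwise independent. Hence $Q_2$ has conditional mean $Q_1$ and conditional variance $O(\Delta nm)$.

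Let $Q_3$ be the unclipped value of $Z-\binom{|N_a|}2$. Condition on $\tilde b,\kappa,\eta,t$ satisfying (a) and (b). The mean of $\prod_{\alpha\in S}\sigma^{S,\alpha}_{ij_\alpha}$ is one if all $j_\alpha$ coincide, and zero otherwise. Hence
$$\mathbb E\prod_{\alpha\in S}Y^{S,\alpha}_{i,r}=\sum_{j\ne i:\ \kappa(j)=\kappa(i),\ \eta(j)=r}\tilde b_j\prod_{\alpha\in S}\bar u^\alpha_{ij}.$$
Summing over $S$, $i$ and $r$ shows that $Q_3$ has conditional mean $Q_2$. Terms with different $(S,i,r)$ are independent, so its conditional variance is at most
$$\Delta^2\cdot2^kn\rho\cdot4\lambda^2(\lambda^2L^2+2\beta^2)^k=\tilde O(\Delta nm).$$
Three applications of Chebyshev's inequality give $|Z-\mathrm{EBC}(a)|=\tilde O(\Lambda)$ with probability at least $0.9$. The final noise is $\tilde O(n+\Delta^2)$ with probability at least $0.9$. ∎

## C Proof of Lemma 1

The product of $z_\omega(t)$ over a set of labels has mean zero unless the set has even size, $\sum t=0$ and $\sum t^3=0$. Two distinct labels have nonzero sum. If four distinct labels sum to zero, then in characteristic two
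$$t_1^3+t_2^3+t_3^3+t_4^3=(t_1+t_2)(t_1+t_3)(t_2+t_3)\ne0.$$
∎

## D Proof of Lemma 2

We begin with three observations.

*Uniform marginals.* Let $x^{(\ell)}$ be the vector of Alice's pointers of type $\ell$. Under every $\mu_\theta$, the pair $(x^{(\ell)},y)$ is uniform. This is because averaging over the bit $\sigma$ of the other pointer in row $i$ cancels $\varphi_i$.

*Degrees.* Call $x$ *light* if every hub owned by Alice has at most $3D$ private edges, and similarly for $y$. By uniform marginals, each such count is binomial with mean $T/2\le D/2$. So both inputs are light except with probability $n2^{-3D}\le n^{-2}$. In that case hubs have degree at most $4D$ and leaves have degree $2D+2T\le4D$, so the graph lies in $\mathcal G_\Delta$.

*Clipping.* Call $y$ *regular* if $|\langle z_\omega,g[i]\rangle|\le\tau$ for all $\omega$ and $i$. The entries of $g[i]$ come from distinct columns, so they are independent uniform signs. Hoeffding's inequality gives
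$$\Pr[y\text{ is not regular}]\le R\cdot4D^2\cdot2n^{-8}\le n^{-5}.\tag{2}$$

We now divide the pairs in the EBC into four classes.

**Pairs within one side.** The sum over Alice's pairs depends only on $x$. Toggling one of her private edges changes at most $8D+1$ terms when both endpoints have degree at most $4D$. Two light inputs differing in $s$ rows are joined by at most $4s$ such edits, with deletions first. The sum is thus $O(D)$-Lipschitz on light inputs. Let $F(x)$ be an extension to all inputs, and define $F'(y)$ likewise for Bob.

**Constant pairs.** The graph $H$ is bipartite between leaves and hubs. Consider a pair across the two sides that contains an unused node, or is a leaf and a hub, or is two leaves in unlinked groups. It has no common neighbour in $H$ and its adjacency is fixed. These pairs contribute a constant.

**Cells.** A cell $e$ contributes
$$\int_0^1\prod_{s}\Big(\frac{1+t}2+s\,\frac{1-t}2\Big)dt,$$
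where $s$ runs over its four signs. Expand in Alice's two signs. The coefficient of $f_e=f_e^{(1)}f_e^{(2)}$ is
$$v_e=\gamma_2+\gamma_3\big(g^{(1)}_e+g^{(2)}_e\big)+\tfrac1{80}\,g_e\in[0,1],$$
where $\gamma_2,\gamma_3$ are absolute constants and $\frac1{80}=\int_0^1(\frac{1-t}2)^4dt$. Put $X=\sum_ef_ev_e$. Collect the terms containing $f^{(2)}_e$ but not $f_e^{(1)}$ into a function $\Psi_2(x^{(2)},y)$. Collect the terms without $f_e^{(2)}$ into $\Psi_1(x^{(1)},y)$.

**Pairs of hubs on opposite sides.** Let Alice own hub $h$, of type $\ell$, and let Bob own hub $h'$. They are not adjacent. A common neighbour is a leaf in the group of one hub that is joined to that hub and points to the other. The term of $\{h,h'\}$ therefore depends only on $x^{(\ell)}$ and $y$, and only on the rows and columns of the link between their two groups. Add it to $\Psi_\ell$.

**Bounding $\Psi_\ell$.** A change to row $i$ affects its $D$ cells. It affects a hub pair only if $h$ is one of the row's old or new hubs and $h'$ is one of the $4D$ hubs of its leaf's group. The symmetric statement holds for columns. So single changes move $\Psi_\ell$ by $O(D)$.

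A change to row $i$ and a change to column $j$ affect $O(1)$ terms in common, and none unless $i$ and $j$ share a cell. Write $\mathbb E_i,\mathbb E_j,\mathbb E_x,\mathbb E_y$ for uniform averaging over the indicated variables. It follows that $(1-\mathbb E_i)(1-\mathbb E_j)\Psi_\ell$ is $O(1)$ for $N$ pairs $(i,j)$ and zero for all others.

Let $Z_\ell=(1-\mathbb E_x)(1-\mathbb E_y)\Psi_\ell$. In the orthogonal decomposition of $\Psi_\ell$ [20, §8.3], this is the sum of the components that involve at least one row and at least one column. Each such component appears in some $(1-\mathbb E_i)(1-\mathbb E_j)\Psi_\ell$. So under the uniform law,
$$\mathbb EZ_\ell^2\le\sum_{i,j}\mathbb E\big[((1-\mathbb E_i)(1-\mathbb E_j)\Psi_\ell)^2\big]=O(N).$$
By uniform marginals, the same bound holds under $\mu_\theta$.

Set $U=F+\sum_\ell\mathbb E_y\Psi_\ell$ plus a suitable constant, and $U'=F'+\sum_\ell\mathbb E_x\Psi_\ell$. Both change by $O(D)$ per row or column. On light inputs,
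$$\mathrm{EBC}(a)=U(x)+U'(y)+Z_1+Z_2+X.$$

**Bounding $X$.** Given $y$, the rows are independent with densities at most $2$. Since $z_\omega$ has identity covariance,
$$\mathrm{Var}(X\mid y)\le2\sum_ev_e^2\le2N.$$
For regular $y$ there is no clipping, so $\mathbb E[f[i]\mid y]=\theta g[i]$ and
$$\mathbb E[X\mid y]=\frac{\theta N}{80}+\theta\sum_e\big(\gamma_2g_e+\gamma_3g_e^{(1)}+\gamma_3g_e^{(2)}\big).$$
For uniform $y$, the last sum consists of $R$ independent centred column sums, each of size $O(D)$. The second term therefore has second moment $O(\theta^2RD^2)=O(N)$. Chebyshev's inequality, (2) and the degree observation finish the proof. ∎

## E Proof of Lemma 3

We couple $f$ to a nearby vector $\xi$ that has mean zero and identity covariance given $\Pi$.

**One block.** Condition on $\Pi$ and $x_{<i}$, and let $p$ be the conditional law of $x_i$ on its alphabet $\mathcal X$. Let block $f[i]$ have conditional mean $\bar f$, covariance $\Sigma$ and second-moment matrix $M=\Sigma+\bar f\bar f^{\top}$. Define
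$$\xi[i]=\Sigma^{-1/2}(f[i]-\bar f)+Pw_i.$$
Here $\Sigma^{-1/2}$ is the pseudoinverse of $\Sigma^{1/2}$, $P$ projects orthogonally onto $\ker\Sigma$, and $w_i$ is a fresh standard Gaussian vector. Then $\xi[i]$ has conditional mean zero and covariance $I$, and
$$\mathbb E\big[\|f[i]-\xi[i]\|^2\mid\Pi,x_{<i}\big]=\|\bar f\|^2+\|\Sigma^{1/2}-I\|_F^2.\tag{3}$$

The square root is operator monotone, so $M^{1/2}\succeq\Sigma^{1/2}$. Therefore
$$\|M^{1/2}-\Sigma^{1/2}\|_F^2=\mathrm{tr}(M-\Sigma)-2\,\mathrm{tr}\big(\Sigma^{1/2}(M^{1/2}-\Sigma^{1/2})\big)\le\|\bar f\|^2.$$
Also $\|M^{1/2}-I\|_F\le\|M-I\|_F$, by comparing eigenvalues. Since $M$ has unit diagonal, (3) is at most
$$3\|\bar f\|^2+2\|M-I\|_F^2=3\sum_e\bar f_e^{\,2}+4\sum_{e<e'}M_{ee'}^2.$$

By four-wise uniformity, the functions $1$, $f_e$ and $f_ef_{e'}$ (for $e<e'$ in the block) are orthonormal under the uniform law. Their inner products with the density $|\mathcal X|p$ are $1$, $\bar f_e$ and $M_{ee'}$. Bessel's inequality now bounds (3) by $4(|\mathcal X|\|p\|_2^2-1)$.

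**All blocks.** Given $\Pi$, the blocks $\xi[i]$ are martingale differences. So $\mathbb E[\xi\mid\Pi]=0$ and $\mathbb E[\xi\xi^\top\mid\Pi]=I$. With $d=\mathbb E[\|f-\xi\|^2\mid\Pi]$, we have
$$\mathbb Ed\le4\sum_iJ(x_i;x_{<i},\Pi).\tag{4}$$
Construct $\zeta$ and $d'$ from $g$ in the same way, using independent Gaussians. Given $\Pi$, the pairs $(f,\xi)$ and $(g,\zeta)$ are independent.

**Comparing the inner products.** Put
$$G=\mathbb E[(f-\xi)\xi^\top\mid\Pi],\qquad G'=\mathbb E[(g-\zeta)\zeta^\top\mid\Pi].$$
Since $\|f\|^2=N=\mathbb E[\|\xi\|^2\mid\Pi]$, we have $\mathrm{tr}\,G=-d/2$. The coordinates of $\xi$ are conditionally orthonormal, so Bessel's inequality gives $\|G\|_F^2\le d$. The same holds for $G'$ and $d'$. By conditional independence,
$$\mathbb E\big[\langle f,g\rangle\langle\xi,\zeta\rangle\mid\Pi\big]=\langle I+G,\,I+G'\rangle_F\ge N-\frac d2-\frac{d'}2-\sqrt{dd'}\ge N-d-d'.$$
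We also have $\mathbb E[\langle\xi,\zeta\rangle^2\mid\Pi]=N$. Unconditionally, $f$ and $g$ are independent with identity second moments, so $\mathbb E\langle f,g\rangle^2=N$. Hence
$$\mathbb E\big(\langle f,g\rangle-\langle\xi,\zeta\rangle\big)^2\le2\,\mathbb E(d+d').$$
Finally, $\mathbb E[\langle\xi,\zeta\rangle\mid\Pi]=0$. So $\mathbb E[\langle f,g\rangle\mid\Pi]$ is the conditional mean of this difference. Jensen's inequality, (4) and its analogue for $d'$ give the claim. ∎

## F Proof of Lemma 4

Discard values with $r(v)=0$. Let $P_v$ be the law of $\Pi$ given $v$, let $P=\sum_vr(v)P_v$, and let $\ell_v=dP_v/dP$. Then $p(v)=r(v)\ell_v$, so $\ell_v\le1/r(v)$.

The laws $P_v$ and $P$ are $(\epsilon',\delta')$-close. If $\bar\ell_v$ is $\ell_v$ clipped to $[e^{-\epsilon'},e^{\epsilon'}]$, it follows that $\mathbb E_P|\ell_v-\bar\ell_v|\le2\delta'$. Also $|\ell_v-\bar\ell_v|\le1/r(v)$. Thus
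$$\mathbb E_P\ell_v^2=1+\mathbb E_P(\ell_v-1)^2\le1+2(e^{\epsilon'}-1)^2+\frac{4\delta'}{r(v)}.$$
Multiply by $r(v)^2$ and sum over $v$. ∎

## G Proof of Lemma 5

Fix an event $\mathcal T$ and let $h(x,y)=\Pr[\Pi\in\mathcal T\mid x,y]$. Write $\mathbb E_0$ for expectation under uniform inputs. The probability of $\mathcal T$ under $\mu_\theta$ is the polynomial
$$\pi(\theta)=\mathbb E_0\Big[h\prod_i(1+\theta\varphi_i)\Big].$$
Let $I$ be a uniformly random set of rows. Since $1+\theta\varphi_l=\frac12+\frac12(1+2\theta\varphi_l)$,
$$\pi'(\theta)=\sum_i\mathbb E_0\Big[h\,\varphi_i\prod_{l\ne i}(1+\theta\varphi_l)\Big]=2\,\mathbb E_I\,\mathbb E_0\Big[h\,\Big(\sum_{i\in I}\varphi_i\Big)\prod_{l\notin I}(1+2\theta\varphi_l)\Big].\tag{5}$$

**An experiment with independent inputs.** Fix $I$. Give Alice a uniform $x_I$ and Bob an independent uniform $y$. Bob draws each $x_l$ with $l\notin I$ independently, with density $1+2\theta\varphi_l\in[\frac12,\frac32]$, and sends these values to Alice. They then run the given protocol on $(x,y)$.

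This is a two-party protocol with transcript $\Pi^+=(x_{I^c},\Pi)$, so $x_I$ and $y$ are independent given $\Pi^+$. The inner expectation in (5) is the mean of $\mathbf 1[\Pi\in\mathcal T]\sum_{i\in I}\varphi_i$ in this experiment.

**Information about a row $i\in I$.** Given $x_{-i}$ and $y$, the value $x_i$ is uniform. By monotonicity of $J$ and Lemma 4,
$$J(x_i;x_{I\cap[i-1]},\Pi^+)\le J(x_i;x_{-i},y,\Pi)\le2(e^{5\epsilon}-1)^2+128|\mathcal X|\delta=O(\epsilon^2).$$
The last step uses $|\mathcal X|=4D^2$ and (1).

**Information about a column $j$.** Fix $y_{-j}$ and $x_I$. Let $\nu_v$ be the law of $x_{I^c}$ when $y_j=v$, and let $\bar\nu$ be the average of these laws.

Any two of the product laws $\nu_v$ differ in at most $D$ factors. In each such factor $\varphi_l$ changes by at most $2$, so the two densities differ by at most $4\theta$. Both densities are at least $1/2$, so the $\chi^2$-divergence of the factor is at most $32\theta^2$. Let $r$ be the posterior of $y_j$ given $(x,y_{-j})$. Convexity of $s\mapsto1/s$ gives
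$$|\mathcal X|\,\mathbb E\|r\|_2^2=\mathbb E_v\sum_{\mathbf w}\frac{\nu_v(\mathbf w)^2}{\bar\nu(\mathbf w)}\le\max_{v,v'}\sum_{\mathbf w}\frac{\nu_v(\mathbf w)^2}{\nu_{v'}(\mathbf w)}\le(1+32\theta^2)^D.$$
Now apply Lemma 4 with prior $r$. Since $\theta^2D\le1$,
$$J(y_j;y_{<j},\Pi^+)\le J(y_j;x,y_{-j},\Pi)\le(1+O(\epsilon^2))e^{32\theta^2D}-1+128|\mathcal X|\delta=O(\epsilon^2+\theta^2D).$$

**Conclusion.** Let $s_I=\sum_{i\in I}\langle f[i],g[i]\rangle$. Restrict $f$ and $g$ to the cells in rows of $I$. Their row and column blocks remain four-wise uniform by Lemma 1. Lemma 3 and Cauchy–Schwarz give
$$\big|\mathbb E\big[\mathbf 1[\Pi\in\mathcal T]\,s_I\big]\big|\le\Big(\mathbb E\big[(\mathbb E[s_I\mid\Pi^+])^2\big]\Big)^{1/2}=O\Big(\sqrt{R(\epsilon^2+\theta^2D)}\Big).$$
The sum $\sum_{i\in I}\varphi_i$ equals $s_I$ for regular $y$, and always differs from it by at most $N\le n^2$. By (2) and (5),
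$$|\pi'(\theta)|=O(\epsilon\sqrt R+\theta\sqrt N+1).$$
This holds throughout $[0,1/(4\tau)]$. Integrating proves the lemma. ∎

## H Proof of Theorem 2

Run the given protocol on the graphs of Section 6.1. Record the public coins, all messages between the two coalitions, and the output. This is a two-party transcript, and it is part of each coalition's view.

Changing one row changes at most four edges, all internal to Alice. No member of Bob owns an endpoint of these edges. By group privacy, the two transcript laws are $(4\epsilon,32\delta)$-close. The same holds for columns.

Now let Alice and Bob also announce $U(x)$ and $U'(y)$, each with Laplace noise of scale $O(D/\epsilon)$ calibrated to budget $\epsilon$ per row or column. The extended transcript satisfies the hypothesis of Lemma 5.

Let $\widehat X$ be the protocol's output minus the two announcements. By Lemma 2, there is an absolute constant $C$ such that, under each $\mu_\theta$ and with probability at least $0.6$,
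$$|\widehat X-\theta N/80|\le\mathrm{err}+C(\sqrt N+D/\epsilon).\tag{6}$$
Choose
$$\theta=c_0\min\Big\{\frac1{\epsilon\sqrt R},\ N^{-1/4},\ \frac1\tau\Big\},$$
where the constant $c_0\le1/4$ is small enough that the distance in Lemma 5 is at most $0.1$.

Suppose the right side of (6) were below $\theta N/160$. Then the event $\widehat X>\theta N/160$ would have probability at least $0.6$ under $\mu_\theta$ and at most $0.4$ under $\mu_0$. This is a contradiction, so
$$\mathrm{err}\ge\theta N/160-C(\sqrt N+D/\epsilon).$$

The subtracted terms are negligible. We have $D\ge\log_2n$, $R\ge n/30$, $D\le R$ and $n^{-1/4}\le\epsilon\le1$. Hence
$$\frac{\theta N}{\sqrt N}\ge c_0\min\Big\{\sqrt D,\ N^{1/4},\ \sqrt{\frac R{16\ln n}}\Big\}\to\infty,\qquad \frac{\theta N}{D/\epsilon}\ge c_0\,\epsilon\sqrt{\frac R{16\ln n}}\to\infty.$$
So $\mathrm{err}=\Omega(\theta N)$, and
$$\theta N=c_0\min\big\{\sqrt{ND}/\epsilon,\ N^{3/4},\ N/\tau\big\}.$$
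Substituting $N=\Theta(nm)$ and $D=\Theta(\Delta)$ completes the proof. ∎

## I Proof of Theorem 3

Theorem 1 gives both upper bounds. A curator can simulate any protocol, so Proposition 1 gives the lower bound $\Omega(n+\Delta^2)$. If $\Delta<32\log_2n$ or $\Delta>n^{2/3}$, then $\Lambda=O(n+\Delta^2)$ and nothing more is needed. Otherwise Theorem 2 and Remark 2 give $\Omega(\Lambda)$. In the public-ego variant they give $\Omega(\Lambda/\sqrt{\log n})$ for all $\Delta\ge32\log_2n$. ∎
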